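\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\err}{\mathrm{Err}}
\newcommand{\errhat}{\widehat{\mathrm{Err}}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\eqd}{\stackrel{d}{=}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\cor}{cor}

\title{Why does cross-validation estimate average error? A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bates, Hastie and Tibshirani showed that, for least squares in the Gaussian linear model,
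cross-validation estimates the prediction error averaged over training sets and not the error
of the fitted model. Given the features, the estimate is independent of the fitted model's
error, and the features explain a vanishing share of the variance of that error. We give a
short, self-contained proof of both statements. The first comes from a single shift of the
response. The second comes from applying the first to the regression of one feature on the
others, which replaces the inverse Wishart moment formulas of the original proof by two moments
of one chi-squared variable. With $n$ observations and $p\le n-4$ Gaussian features, the share
is exactly $1/(n-p)$, so the correlation between cross-validation and the fitted model's error
is at most $1/\sqrt{n-p}$.
\end{abstract}

\section{Introduction}

An analyst who runs cross-validation (CV) usually wants to know the error $\err_{XY}$ of the
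model fit to the observed data $(X,Y)$. The main result of \citet{BHT}, hereafter BHT, is that
for ordinary least squares (OLS) the CV estimate is independent of $\err_{XY}$ given $X$. Their
supporting theorem says that $X$ explains very little of the variance of $\err_{XY}$. The two
together imply that CV is a better estimate of the average error than of $\err_{XY}$.

In BHT the two theorems have unrelated proofs, each completed by quoting a result from normal
distribution theory. In this work we prove the first directly and deduce the second from it.

\subsection{A one-feature illustration}

Suppose there is one standard normal feature and the noise has variance one. Then
$\err_{XY}=1+g^2/R$, where $R=\|X\|^2\sim\chi^2_n$ and $g\sim\cN(0,1)$ is independent of $X$.
The variance of $\err_{XY}$ splits into
\[
\underbrace{2\,\E[1/R^2]}_{\text{from the noise}}
\qquad\text{and}\qquad
\underbrace{\var(1/R)}_{\text{from }X}.
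\]
Since $R$ is concentrated, the second term is much smaller than the first. We will see that the
case of $p$ features is the same calculation: $R$ loses $p-1$ degrees of freedom, and both
terms are multiplied by a common factor.

\subsection{Related work}

BHT prove conditional independence in two steps. They show that an invariant estimate depends on
the response only through the OLS residuals, and then quote the independence of the residuals
and the fitted coefficients. The result also follows from the theorem of \citet{Basu}, once the
OLS estimate is shown to be complete and sufficient. For the sample mean, independence from all
translation-invariant statistics is classical; see \citet{Daly} and the characteristic function
treatment of \citet{Laha}. Our argument borrows two ideas. One is Remark~1 of BHT, which
restates their theorem in terms of a second response vector. The other is the linear correction
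of a Gaussian draw used in conditional simulation \citep[e.g.,][]{HR}.

Turning to the variance, BHT quote the second moments of the inverse Wishart distribution from
\citet{vonRosen}. Other derivations of these moments are given by \citet{DasGupta},
\citet{Siskind}, \citet{Haff} and \citet{Matsumoto}. The two trace moments that we compute
follow from those formulas, so their values are not new. Regressing one column on the rest is
also standard: it gives the usual proof of the inverse Wishart mean, and the independence that
we extract from it is a case of the partitioned Wishart theorem
\citep[Theorem~3.2.10]{Muirhead}. The point here is that this one regression already yields
both variance components, without computing the covariances of individual matrix entries.

Lastly, the marginal law of $\err_{XY}$ is known from \citet{BF}; see
\citet[Proposition~3.1]{Leeb}. It gives the total variance but not the part due to $X$. Recent
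work of \citet{OS} and \citet{Pintelas} concerns a different quantity, the variance of the CV
estimate itself. None of the results cited in this section is used in our proofs.

\subsection{Our contribution}

We prove Theorems 1 and 2 and Corollaries 1--3 of BHT, under the same numbers and with no added
assumptions. For conditional independence (Theorem~\ref{thm:indep}), one coupling replaces both
the residual lemma and the quoted independence result. The original proof of this theorem is
already short, and ours uses the same projection, so the saving there is modest. The larger
saving is in the variance calculation (Theorem~\ref{thm:var}), which becomes an application of
Theorem~\ref{thm:indep} and needs no Wishart theory. It is exact in finite samples, so it also
covers the fixed-$p$ rates in Theorem~4 of BHT and gives an explicit correlation bound
(Corollary~\ref{cor:cor}). Nested cross-validation, the other subject of BHT, is not considered.

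\section{Setting and notation}

We observe i.i.d.\ pairs $(X_i,Y_i)\in\R^p\times\R$ for $i=1,\dots,n$. Let $X$ be the matrix
with rows $X_i^\top$. Throughout, we assume the linear model
\begin{equation}\label{eq:model}
Y=X\theta+\epsilon,\qquad \epsilon\sim\cN(0,\sigma^2I_n)\text{ independent of }X,\qquad\sigma>0.
\end{equation}
The OLS estimate is $\hat\theta=X^+Y$, where $X^+$ is the pseudoinverse, equal to
$(X^\top X)^{-1}X^\top$ when $X$ has full column rank. The matrix $H=XX^+$ is the orthogonal
projection onto the column space of $X$, and $X^+H=X^+$. With $(X_{n+1},Y_{n+1})$ a fresh
observation, the three notions of prediction error are
\[
\err_{XY}=\E\big[(Y_{n+1}-X_{n+1}^\top\hat\theta)^2\mid X,Y\big],\qquad
\err_X=\E[\err_{XY}\mid X],\qquad \err=\E[\err_{XY}].
\]
An estimate of prediction error is a real-valued statistic $\errhat=\errhat(X,Y,U)$. Here $U$ is
independent of the data and holds any extra randomness, such as the choice of folds.

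\section{Which error does cross-validation track?}

\subsection{Independence given the features}

The results apply to the following class of estimates, introduced by BHT.

\begin{definition}[Linear invariance]
A statistic $\errhat$ is \emph{linearly invariant} if, for almost every $(X,U)$,
\[
\errhat(X,y+X\kappa,U)=\errhat(X,y,U)\qquad\text{for all }y\in\R^n,\ \kappa\in\R^p.
\]
\end{definition}

The residual sum of squares $\|(I-H)Y\|^2$ is one example, because $(I-H)X=0$. CV is another.

\begin{lemma}\label{lem:cv}
The CV estimate for OLS with squared-error loss is linearly invariant, provided the OLS fit on
each training set is unique.
\end{lemma}

A shift $X\kappa$ can move the fitted coefficients without moving $\errhat$. We will choose the
shift that replaces them by an independent copy. We prove the two theorems where they are
stated, and leave the lemma and the corollaries to Appendix~\ref{app:proofs}.

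\begin{theorem}\label{thm:indep}
In model \eqref{eq:model}, every linearly invariant $\errhat$ satisfies
$\errhat\indep\hat\theta\mid X$. In particular,
\[
\errhat\indep\err_{XY}\mid X.
\]
\end{theorem}

\begin{proof}
Condition on $X$. Let $Y'$ be a copy of $Y$ independent of $(Y,U)$, let $\hat\theta'=X^+Y'$, and
put
\[
Y^*=Y+X(\hat\theta'-\hat\theta)=(I-H)Y+HY'.
\]
This vector is Gaussian with mean $X\theta$ and covariance
$\sigma^2(I-H)+\sigma^2H=\sigma^2I$, so $(Y^*,U)\eqd(Y,U)$. Its error estimate is $\errhat$, by
invariance, and its OLS fit is $X^+Y^*=\hat\theta'$. Hence
\[
(\errhat,\hat\theta)\eqd(\errhat,\hat\theta'),
\]
and the two entries on the right are independent by construction. Finally, $\err_{XY}$ is a
function of $\hat\theta$.
\end{proof}

It follows that $\errhat$ is closer to $\err_X$ than to $\err_{XY}$. For a target $T$, write
$M(T)=\E[(\errhat-T)^2]$.

\begin{corollary}\label{cor:mse}
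In the setting of Theorem~\ref{thm:indep}, with features of finite second moment so that the
prediction errors are finite,
\[
M(\err_{XY})=M(\err_X)+\E[\var(\err_{XY}\mid X)].
\]
\end{corollary}

\subsection{How much do the features explain?}

By Theorem~\ref{thm:indep}, any association between $\errhat$ and $\err_{XY}$ passes through
$X$. We therefore compare the two terms of
\[
\var(\err_{XY})=\E[\var(\err_{XY}\mid X)]+\var(\err_X).
\]

\begin{theorem}\label{thm:var}
In model \eqref{eq:model}, suppose $X_i\sim\cN(0,\Sigma)$ with $\Sigma$ of full rank, and let
$d=n-p\ge4$. Then
\begin{equation}\label{eq:exact}
\E[\var(\err_{XY}\mid X)]=\frac{2\sigma^4p(n-1)}{d(d-1)(d-3)},
\qquad
\var(\err_X)=\frac{2\sigma^4p(n-1)}{d(d-1)^2(d-3)}.
\end{equation}
These are $\Theta(1/n)$ and $\Theta(1/n^2)$, respectively, when $n,p\to\infty$ with
$n/p\to\lambda\in(1,\infty)$. They are $\Theta(1/n^2)$ and $\Theta(1/n^3)$ when $p$ is fixed and
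$n\to\infty$.
\end{theorem}

The idea is that one Gaussian feature, regressed on the others, is itself an instance of
\eqref{eq:model}. Theorem~\ref{thm:indep} applies to that regression, and by symmetry one
feature is all we need to examine.

\begin{proof}
Replacing $X_i$ by $\Sigma^{-1/2}X_i$ and $\theta$ by $\Sigma^{1/2}\theta$ changes no
prediction, so take $\Sigma=I$. Then $\err_{XY}=\sigma^2+\|\hat\theta-\theta\|^2$. Let
$A=(X^\top X)^{-1}$, which exists almost surely. Given $X$, we have
$\hat\theta-\theta\sim\cN(0,\sigma^2A)$. Its squared length is $\sigma^2\sum_j a_jg_j^2$, with
$a_j$ the eigenvalues of $A$ and $g_j$ independent standard normals. Thus
\begin{equation}\label{eq:traces}
\err_X=\sigma^2(1+\tr A),\qquad \var(\err_{XY}\mid X)=2\sigma^4\tr(A^2).
\end{equation}

\emph{Regress the last feature on the others.} Write $X=[Z\ \ x]$, and set
\[
B=(Z^\top Z)^{-1},\qquad b=BZ^\top x,\qquad R=\|x-Zb\|^2,\qquad
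v=\begin{pmatrix}-b\\1\end{pmatrix}.
\]
(If $p=1$, then $Z$, $B$ and $b$ are empty and $v=1$.) Block inversion gives
\begin{equation}\label{eq:block}
A=\begin{pmatrix}B&0\\0&0\end{pmatrix}+\frac{vv^\top}{R}.
\end{equation}
Indeed, multiplying the two summands on the left by $X^\top X$ gives $I-e_pv^\top$ and
$e_pv^\top$, where $e_p$ is the last coordinate vector. In particular, the last column of $A$ is
$v/R$.

Apply Theorem~\ref{thm:indep} with features $Z$, response $x$, zero coefficients and unit noise
variance. The residual sum of squares $R$ is linearly invariant, so $R\indep b\mid Z$. Given
$Z$, the variable $R$ is the squared length of a standard normal vector projected onto $d+1$
dimensions, so it is $\chi^2_{d+1}$ whatever the value of $Z$. Therefore
\emph{$R$ is independent of $(B,v)$}. The gamma integral
$\E[(\chi^2_m)^{-k}]=2^{-k}\Gamma(m/2-k)/\Gamma(m/2)$, valid for $m>2k$, gives
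\begin{equation}\label{eq:chi}
\E[1/R]=\frac1{d-1},\qquad \E[1/R^2]=\frac1{(d-1)(d-3)},\qquad
\var(1/R)=\frac2{(d-1)^2(d-3)}.
\end{equation}

\emph{Use the symmetry of the features.} The columns of $X$ are exchangeable. Each $A_{jj}$ thus
has the law of $A_{pp}=1/R$, so $\tr A$ is square integrable. By exchangeability,
\eqref{eq:block} and independence,
\begin{align}
\E[\tr(A^2)]&=p\,\E\|Ae_p\|^2=p\,\E\|v\|^2\cdot\E[1/R^2],\label{eq:noise}\\
\var(\tr A)&=p\cov(A_{pp},\tr A)=p\cov\Big(\frac1R,\ \tr B+\frac{\|v\|^2}{R}\Big)
=p\,\E\|v\|^2\cdot\var(1/R).\label{eq:design}
\end{align}
It remains to find the common factor. Exchangeability also gives
$\E[\tr A]=p\,\E[1/R]=p/(d-1)$. With one feature fewer, this reads $\E[\tr B]=(p-1)/d$. Since
$b\sim\cN(0,B)$ given $Z$,
\[
\E\|v\|^2=1+\E[\tr B]=\frac{n-1}{d}.
\]
Substituting this and \eqref{eq:chi} into \eqref{eq:noise} and \eqref{eq:design}, and using
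\eqref{eq:traces}, proves \eqref{eq:exact}. The rates follow because $d=\Theta(n)$ in both
limits.
\end{proof}

The two terms in \eqref{eq:exact} are in the ratio $d-1$ to $1$. That is,
\begin{equation}\label{eq:share}
\var(\err_X)=\frac{\var(\err_{XY})}{n-p}.
\end{equation}
This limits how closely any linearly invariant estimate can follow $\err_{XY}$.

\begin{corollary}\label{cor:cor}
In the setting of Theorem~\ref{thm:var}, $\cor(\err_{XY},\err_X)=1/\sqrt{n-p}$. For every
linearly invariant $\errhat$ with finite, positive variance,
\[
\cor(\err_{XY},\errhat)=\frac{\cor(\err_X,\errhat)}{\sqrt{n-p}}.
\]
Both correlations with $\err_{XY}$ therefore tend to zero whenever $n-p\to\infty$.
\end{corollary}

For example, with $n=100$ and $p=20$ the features explain $1/80$ of the variance of
$\err_{XY}$, and no linearly invariant estimate has correlation above $0.112$ with it. The same
formulas compare the three targets in mean squared error.

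\begin{corollary}\label{cor:gap}
In the setting of Theorem~\ref{thm:var}, let $n,p\to\infty$ with $n/p\to\lambda\in(1,\infty)$,
and let $\errhat$ be linearly invariant with $\var(\errhat)\to0$. With
$c=2\sigma^4\lambda^2/(\lambda-1)^3$,
\begin{align*}
M(\err_{XY})-M(\err_X)&=c/n+o(1/n),\\
M(\err_{XY})-M(\err)&=c/n+o(1/n),\\
|M(\err)-M(\err_X)|&=o(1/n).
\end{align*}
\end{corollary}

\begin{remark}[A check on the constants]
The terms in \eqref{eq:exact} sum to $2\sigma^4p(n-1)/\{(d-1)^2(d-3)\}$. This is the variance of
$\sigma^2(1+\chi^2_p/\chi^2_{d+1})$ with independent numerator and denominator, which is the
law of $\err_{XY}$ given by \citet{BF}.
\end{remark}

\section{Discussion}

The argument uses one fact twice: in a Gaussian regression, the fitted coefficients can be
redrawn without changing any linearly invariant statistic. Applied to the response, this
separates CV from the error of the fitted model. Applied to a feature, it separates $R$ from the
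rest of $(X^\top X)^{-1}$. The remaining ingredients are a block inverse, the exchangeability of
the columns, and two chi-squared moments.

The proof also shows why the two variance components have different orders. By
\eqref{eq:noise} and \eqref{eq:design}, the noise contributes through the second moment of
$1/R$, while the features contribute only through its variance. The common factor cancels in
\eqref{eq:share}, so Corollary~\ref{cor:cor} does not depend on its value.

Like the original results, ours are specific to OLS with Gaussian noise, and
Theorem~\ref{thm:var} also needs Gaussian features. For a penalized fit, the shift in the proof
of Theorem~\ref{thm:indep} generally changes the CV estimate, and the argument does not apply.

\begin{thebibliography}{99}

\bibitem[Basu(1955)]{Basu}
Basu, D. (1955). On statistics independent of a complete sufficient statistic.
\emph{Sankhy\=a}, 15:377--380.

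\bibitem[Bates et~al.(2021)]{BHT}
Bates, S., Hastie, T., and Tibshirani, R. (2021). Cross-validation: what does it estimate and
how well does it do it? arXiv:2104.00673.

\bibitem[Breiman and Freedman(1983)]{BF}
Breiman, L. and Freedman, D. (1983). How many variables should be entered in a regression
equation? \emph{Journal of the American Statistical Association}, 78:131--136.

\bibitem[Daly(1946)]{Daly}
Daly, J.~F. (1946). On the use of the sample range in an analogue of Student's $t$-test.
\emph{Annals of Mathematical Statistics}, 17:71--74.

\bibitem[Das~Gupta(1968)]{DasGupta}
Das~Gupta, S. (1968). Some aspects of discrimination function coefficients.
\emph{Sankhy\=a, Series A}, 30:387--400.

\bibitem[Haff(1979)]{Haff}
Haff, L.~R. (1979). An identity for the Wishart distribution with applications.
\emph{Journal of Multivariate Analysis}, 9:531--544.

\bibitem[Hoffman and Ribak(1991)]{HR}
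Hoffman, Y. and Ribak, E. (1991). Constrained realizations of Gaussian fields: a simple
algorithm. \emph{Astrophysical Journal}, 380:L5--L8.

\bibitem[Laha(1956)]{Laha}
Laha, R.~G. (1956). On some properties of the normal and gamma distributions.
\emph{Proceedings of the American Mathematical Society}, 7:172--174.

\bibitem[Leeb(2008)]{Leeb}
Leeb, H. (2008). Evaluation and selection of models for out-of-sample prediction when the sample
size is small relative to the complexity of the data-generating process.
\emph{Bernoulli}, 14:661--690. arXiv:0802.3364.

\bibitem[Matsumoto(2012)]{Matsumoto}
Matsumoto, S. (2012). General moments of the inverse real Wishart distribution and orthogonal
Weingarten functions. \emph{Journal of Theoretical Probability}, 25:798--822. arXiv:1004.4717.

\bibitem[Muirhead(1982)]{Muirhead}
Muirhead, R.~J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.

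\bibitem[O'Connell and Speiser(2026)]{OS}
O'Connell, N.~S. and Speiser, J.~L. (2026). A theory of cross-validation variance.
arXiv:2611.14463.

\bibitem[Pintelas(2026)]{Pintelas}
Pintelas, E. (2026). The variance of cross-validation in the proportional regime: exact laws and
critical learners. arXiv:2612.41595.

\bibitem[Siskind(1972)]{Siskind}
Siskind, V. (1972). Second moments of inverse Wishart-matrix elements.
\emph{Biometrika}, 59:690--691.

\bibitem[von Rosen(1988)]{vonRosen}
von Rosen, D. (1988). Moments for the inverted Wishart distribution.
\emph{Scandinavian Journal of Statistics}, 15:97--109.

\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:cv}]
The fit on a training set $S$ is $\hat\theta_S=(X_S^\top X_S)^{-1}X_S^\top Y_S$. Adding
$X\kappa$ to $Y$ adds $\kappa$ to $\hat\theta_S$, so each $Y_i-X_i^\top\hat\theta_S$ is
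unchanged. The CV estimate is an average of squares of such terms. (The same reasoning covers
data splitting, Mallows' $C_p$, and bootstrap estimates whose resamples have full column rank.)
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mse}]
By Theorem~\ref{thm:indep}, the law of $\err_{XY}$ given $(X,\errhat)$ is its law given $X$.
This is the law of a quadratic function of a Gaussian vector, so it has finite variance, and
\begin{equation}\label{eq:condmean}
\E[\err_{XY}\mid X,\errhat]=\err_X.
\end{equation}
Hence
$\E[(\errhat-\err_{XY})^2\mid X,\errhat]=(\errhat-\err_X)^2+\var(\err_{XY}\mid X)$.
Taking expectations gives the claim, as an identity in $[0,\infty]$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cor}]
By \eqref{eq:condmean}, $\cov(\err_{XY},\errhat)=\cov(\err_X,\errhat)$. Dividing by the standard
deviations and using \eqref{eq:share} gives the second claim. The first is the case
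$\errhat=\err_X$, which is linearly invariant because it does not depend on $Y$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
The first line follows from Corollary~\ref{cor:mse} and \eqref{eq:exact}, since
$p/n\to1/\lambda$ and $d/n\to1-1/\lambda$. For the third, let $\tau^2=\var(\err_X)$, so that
$\tau=O(1/n)$. Expanding the squares and applying Cauchy--Schwarz,
\[
|M(\err)-M(\err_X)|=\big|2\cov(\errhat,\err_X)-\tau^2\big|
\le2\tau\sqrt{\var(\errhat)}+\tau^2=o(1/n).
\]
The second line follows from the other two.
\end{proof}

\end{document}
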